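\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newcommand{\alg}[1]{\textnormal{\textsc{#1}}}
\newcommand{\Greedy}{\alg{Greedy}\xspace}
\newcommand{\bidiag}{\alg{BiDiag}\xspace}
\newcommand{\rbidiag}{\alg{R-BiDiag}\xspace}
\newcommand{\bidiagG}{\alg{BiDiagGreedy}\xspace}
\newcommand{\rbidiagG}{\alg{R-BiDiagGreedy}\xspace}
\newcommand{\QRG}{\alg{QRGreedy}\xspace}
\newcommand{\clog}[1]{\lceil\log_2 #1\rceil}

\title{A Short Proof of the Critical Path Asymptotics\\ for Tiled Bidiagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two tiled algorithms that reduce a matrix of $p\times q$ tiles,
$p\ge q$, to band bidiagonal form: (i) \bidiag, which alternates QR and LQ
steps; and (ii) \rbidiag, which begins with a complete QR factorization.
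Faverge, Langou, Robert and Dongarra compared their optimal critical paths,
with unbounded resources and no communication cost. For $p=\beta q^{1+\alpha}$
with $0\le\alpha<1$, they showed that the first is asymptotic to
$(12+6\alpha)q\log_2q$ and that its ratio to the second tends to $1+\alpha/2$.
We give a short, self-contained proof in the same model, valid for every fixed
$\alpha\ge0$. The asymptotic theory of \Greedy QR factorization used in the
original proof is replaced by one observation: in each round, the number of
tiles left to eliminate in a column is averaged with that of the previous
column and rounded down.
\end{abstract}

\section{Introduction}

This paper deals with the parallel complexity of tiled bidiagonalization, the
first stage of several singular value solvers. A tall matrix can be reduced
directly (\bidiag), or through the triangular factor of its QR factorization
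(\rbidiag). Both algorithms leave the reduction trees open. Write
$\bidiag(p,q)$ and $\rbidiag(p,q)$ for their shortest critical paths, over all
trees, on $p\times q$ tiles with $p\ge q$. Resources are unbounded,
communication is free, and singular vectors are not computed. The main theorem
of Faverge, Langou, Robert and Dongarra~\cite[Theorem~4]{FLRD} states that, for
$p=\beta q^{1+\alpha}$ with $0\le\alpha<1$,
\begin{equation}\label{eq.main}
\lim_{q\to\infty}\frac{\bidiag(p,q)}{(12+6\alpha)\,q\log_2q}=1,
\qquad
\lim_{q\to\infty}\frac{\bidiag(p,q)}{\rbidiag(p,q)}=1+\frac{\alpha}{2}.
\end{equation}
The substantial point is that the initial QR factorization of \rbidiag takes
negligible time. This is not automatic: $q$ binomial trees, run one after the
other, cost about $6q\log_2p$, which is of the same order as the main term.

Our contributions are as follows:
\begin{itemize}
\item A proof of~\eqref{eq.main} from the definitions of the algorithms, which
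uses no cited result. The QR factorization is handled by an averaging identity
and a one-line induction. The Stirling expansions of~\cite{FLRD} are replaced
by the inequality $q^q/q!\le e^q$.
\item Estimates of both critical paths with error $O(q+\log p)$, uniformly for
$p\ge q$. They give~\eqref{eq.main} for every fixed $\alpha\ge0$, both for
optimal trees and for \Greedy trees. Theorems~1 to~3 of~\cite{FLRD} are
recovered as well.
\end{itemize}

Section~\ref{sec.related} discusses earlier work, and Section~\ref{sec.algos}
fixes the model. The whole proof is in Section~\ref{sec.critical}.
Section~\ref{sec.conclusion} concludes.

\section{Related Work}\label{sec.related}

\noindent{\bf Bidiagonalization.}
In 1965, Golub and Kahan~\cite{GK} introduced the alternating reduction. In
1982, Chan~\cite{Chan} analyzed the operations saved by a preliminary QR
factorization. In 2016, Faverge, Langou, Robert and Dongarra~\cite{FLRD}
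compared the tiled versions by critical path. The model is theirs, and so is
the observation that consecutive QR and LQ steps cannot overlap, which we prove
below in the form that we need. We also keep their splitting of \rbidiag into
two phases. For the first phase they use the estimate $22q+o(q)$ for
$p=o(q^2)$. It is obtained by combining a theorem on tiled
algorithms~\cite[Theorem~3.5]{B} with the asymptotics of the greedy Givens
ordering. We need neither ingredient.

\medskip\noindent{\bf Greedy Givens ordering.}
This ordering is due to Cosnard and Robert~\cite{CR} and to Modi and
Clarke~\cite{MC}. In 1986, Cosnard, Muller and Robert~\cite{CMR} proved that it
minimizes the number of rounds, and that this number is $2q+o(q)$ when
$p=o(q^2)$. Following the columns by a halving recurrence is classical in this
literature. As we recall it, so is the approximate analysis that ignores the
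rounding~\cite{MC}. Our identity~\eqref{eq.avg} is that recurrence after a
shift of variables, chosen so that every rounding works in our favor.

\medskip\noindent{\bf Tiled QR factorization.}
In 2011, Bouwmeester, Jacquelin, Langou and Robert~\cite{BJLR} carried these
orderings over to tiles. Their bound $O(q+\sqrt p)$ for the Fibonacci ordering
offers another route to~\eqref{eq.main} for $\alpha<1$. That route requires
constructing and validating a second ordering, and it reaches \Greedy through
the optimality theorem of~\cite{CMR}. They also state the bound
$22q+6\clog{p}$ for \Greedy~\cite[Theorem~1]{BJLR}, which would
give~\eqref{eq.main} for all $\alpha\ge0$. (Its exact form needs care:
Table~4b of the arXiv version reports $396$ for $(p,q)=(128,16)$, where the
formula gives $394$.) We therefore claim no novelty for the order $O(q+\log p)$
itself. What we offer is a short, complete derivation.

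\section{Tiled Bidiagonalization Algorithms}\label{sec.algos}

We recall the model of~\cite{FLRD}. Throughout, $p\ge q\ge1$, and rows and
columns are rows and columns of tiles.

\subsection{Steps and kernels}

A \emph{QR step} acts on a $u\times v$ block. The first column of the block is
the \emph{panel}, and the others are the \emph{trailing} columns. The step is a
list of $u-1$ eliminations. Each one zeroes the panel tile of a row by means of
a \emph{pivot} row whose panel tile has not been zeroed. The top row is the one
that survives. An \emph{LQ step} is a QR step on the transposed block.

The kernels and their durations are as follows. Each panel kernel comes with
one update kernel per trailing column, acting on the same row or pair of rows.
\begin{center}
\begin{tabular}{|l|lc|lc|}
\hline
Action on the panel & Panel kernel & Time & Update kernel & Time\\ \hline
Make one tile triangular & GEQRT & 4 & UNMQR & 6\\
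Eliminate a full tile (TS) & TSQRT & 6 & TSMQR & 12\\
Eliminate a triangular tile (TT) & TTQRT & 2 & TTMQR & 6\\ \hline
\end{tabular}
\end{center}
A panel tile is made triangular once, before it first serves as a pivot or is
eliminated by a TT kernel. The top tile is made triangular even if $u=1$. There
are two kinds of dependencies:
\begin{itemize}
\item[(D1)] an update kernel waits for its panel kernel;
\item[(D2)] kernels that modify a common tile run in the order of the algorithm.
\end{itemize}
The critical path length is the largest total duration of a chain of
dependencies. Equivalently, it is the length of a shortest schedule that obeys
(D1) and (D2).

\subsection{QR factorization}\label{sec.qrdef}

A QR factorization consists of the steps $QR(1),\dots,QR(q)$, where $QR(k)$
acts on rows $k,\dots,p$ and columns $k,\dots,q$. The algorithm
\QRG~\cite{BJLR} uses TT kernels and chooses its eliminations in \emph{rounds}.
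A row is \emph{ready} for column $k$ if its leftmost tile not yet zeroed lies
in column $k$. If $n$ rows are ready for column $k$ at the start of a round,
then the lowest $\lfloor n/2\rfloor$ of them are eliminated in that column.
Their pivots are the $\lfloor n/2\rfloor$ ready rows just above them, taken in
order. Each round treats all columns in this way, so its eliminations act on
disjoint pairs of rows.

\subsection{Bidiagonalization and R-Bidiagonalization}

Let $LQ(k)$ be an LQ step on rows $k,\dots,p$ and columns $k+1,\dots,q$. Then
\bidiag is the sequence
\[
QR(1);\ LQ(1);\ QR(2);\ \dots;\ LQ(q-1);\ QR(q).
\]
\rbidiag has two phases. The first is a QR factorization of the whole matrix.
The second is the sequence above, without $QR(1)$, on the top $q\times q$
block. As in~\cite{FLRD}, these steps treat their blocks as full.

In \bidiagG, each step uses TT kernels and a binomial tree. In other words, the
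surviving rows are paired off repeatedly, which takes $\clog{u}$ levels. The
algorithm \rbidiagG uses \QRG in its first phase and binomial trees in its
second.

\section{Critical paths}\label{sec.critical}

\subsection{Bidiagonalization}\label{sec.bidiag}

Assign to a QR step on a $u\times v$ block, and to its transpose, the cost
\[
c(u,v)=\begin{cases}10+6h&\text{if }v\ge2,\\ 4+2h&\text{if }v=1,\end{cases}
\qquad\text{where } h=\clog{u}.
\]
We show that the optimal critical path of the alternating sequence is the sum
of the costs of its steps, whether it starts at $QR(1)$ or at $LQ(1)$. Only the
last step has $v=1$.

\paragraph{Upper bound.}
With a binomial tree, run all GEQRT kernels during $[0,4]$ and all UNMQR
kernels during $[4,10]$. For level $\ell=1,\dots,h$, run the TTQRT kernels
during $[2+2\ell,4+2\ell]$ and the TTMQR kernels during $[4+6\ell,10+6\ell]$.
This completes the step in time $c(u,v)$. Run the steps one after the other.

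\paragraph{Lower bound.}
Take any step, with any mix of TS and TT kernels, and suppose that none of its
panel kernels starts before time $\tau$. Its eliminations merge $u$ rows two at
a time, so they are the internal nodes of a binary tree with $u$ leaves. Some
path from a leaf to the root contains at least $h$ eliminations. Consecutive
ones share a row, and the last involves the top row. Put in front of them the
GEQRT of the first pivot on this path (of the top row if $u=1$).

If $v=1$, these panel kernels form a chain that ends no earlier than
$\tau+4+2h$. If $v\ge2$, fix any trailing column. The GEQRT, its update in this
column, and the updates of the chosen eliminations in this column form a chain.
It ends on the top tile of the column, no earlier than $\tau+4+6+6h$.

Now the top tiles of the trailing columns are exactly the panel of the next
step. They are $(k,k+1),\dots,(k,q)$ after $QR(k)$, and
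$(k+1,k+1),\dots,(p,k+1)$ after $LQ(k)$. By (D2), no panel kernel of the next
step starts before $\tau+c(u,v)$. The lower bound follows by induction on the
steps.

\paragraph{Summation.}
Step $QR(k)$ has $u=p-k+1$, and step $LQ(k)$ has $u=q-k$. The costs add up to
\begin{equation}\label{eq.exact}
\begin{split}
\bidiag(p,q)={}&6\sum_{i=0}^{q-1}\bigl(\clog{(p-i)}+\clog{(q-i)}\bigr)\\
&+20q-16-4\clog{(p-q+1)}-6\clog{q}.
\end{split}
\end{equation}
The second line is $O(q+\log p)$, and removing the ceilings in the first line
changes it by $O(q)$. For $n\ge q$ we have $n-i\ge n(q-i)/q$, whence
\[
n^q\ \ge\ \prod_{i=0}^{q-1}(n-i)\ \ge\ n^q\,\frac{q!}{q^q}\ \ge\ (n/e)^q.
\]
Thus $\sum_{i<q}\log_2(n-i)=q\log_2n+O(q)$. Taking $n=p$ and $n=q$ completes
the proof of our first theorem.

\begin{theorem}\label{th.bidiag}
For all $p\ge q\ge1$, with an absolute implied constant,
\[
\bidiag(p,q)=\bidiagG(p,q)=6q\log_2p+6q\log_2q+O(q+\log p).
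\]
\end{theorem}

\subsection{R-Bidiagonalization}

\paragraph{The averaging identity.}
After $t$ rounds of \QRG, the tiles of column $k$ that have not been zeroed
occupy rows $1,\dots,r_k(t)$, where $0=r_0(t)\le r_1(t)\le\dots\le r_q(t)$.
Indeed, this holds at $t=0$ with $r_k(0)=p$ for $k\ge1$. If it holds at $t$,
the rows ready for column $k$ are $r_{k-1}(t)+1,\dots,r_k(t)$. Eliminating
their lower half leaves
\[
r_k(t+1)=\left\lceil\frac{r_{k-1}(t)+r_k(t)}{2}\right\rceil,
\]
which is again nondecreasing in $k$. Put $d_k(t)=r_k(t)-k$. Since
$\lceil(x-1)/2\rceil=\lfloor x/2\rfloor$ for integers $x$, we get, for
$1\le k\le q$,
\begin{equation}\label{eq.avg}
d_k(t+1)=\left\lfloor\frac{d_{k-1}(t)+d_k(t)}{2}\right\rfloor,
\qquad d_k(0)=p-k,\qquad d_0(t)=0.
\end{equation}
In particular $d_k(t)\ge0$. It counts the tiles below the diagonal that remain
in column $k$.

\paragraph{Number of rounds.}
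We claim that $d_k(t)\le p\,2^k(3/4)^t$. This is clear if $t=0$ or $k=0$, and
the induction step is
\[
d_k(t+1)\le p\,\frac{2^{k-1}+2^k}{2}\,(3/4)^t=p\,2^k(3/4)^{t+1}.
\]
As $(3/4)^3<1/2$, all the integers $d_k(t)$ are zero at $t=3(q+\clog{p})$.

\paragraph{From rounds to time.}
The eliminations of a round act on disjoint pairs of rows. So a round can be
scheduled in $4+6+6=16$ time units: first GEQRT where needed, then UNMQR
alongside TTQRT, then TTMQR. Row $k$ is the pivot for tile $(k+1,k)$, so the
rounds leave every diagonal tile triangular, except that $(q,q)$ needs one
GEQRT when $p=q$. Hence
\begin{equation}\label{eq.qr}
\QRG(p,q)\le48\bigl(q+\clog{p}\bigr)+4.
\end{equation}

\paragraph{The two phases.}
By Section~\ref{sec.bidiag}, the second phase alone has optimal critical path
\[
S=\bidiag(q,q)-c(q,q)=12q\log_2q+O(q),
\]
attained by binomial trees. A chain in this phase is a chain in the whole
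algorithm, however the phases overlap. On the other hand, running the phases in
succession is a valid schedule. Therefore
\[
S\le\rbidiag(p,q)\le\rbidiagG(p,q)\le S+\QRG(p,q).
\]
Together with~\eqref{eq.qr}, this proves our second theorem.

\begin{theorem}\label{th.rbidiag}
For all $p\ge q\ge1$, both $\rbidiag(p,q)$ and $\rbidiagG(p,q)$ are
\[
12q\log_2q+O(q+\log p),
\]
with an absolute implied constant.
\end{theorem}

\subsection{Comparison of the two algorithms}

If $p=\beta q^{1+\alpha}$, then $\log_2p=(1+\alpha)\log_2q+O(1)$.
Theorems~\ref{th.bidiag} and~\ref{th.rbidiag} become
\[
\bidiag(p,q)=(12+6\alpha)q\log_2q+O(q),\qquad
\rbidiag(p,q)=12q\log_2q+O(q),
\]
and likewise for the \Greedy variants. Dividing gives the main theorem.

\begin{theorem}\label{th.main}
Fix $\alpha\ge0$ and $\beta>0$, with $\beta\ge1$ if $\alpha=0$. Let
$p=\beta q^{1+\alpha}$, rounded to an integer. Then
\[
\lim_{q\to\infty}\frac{\bidiag(p,q)}{(12+6\alpha)\,q\log_2q}=1,
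\qquad
\lim_{q\to\infty}\frac{\bidiag(p,q)}{\rbidiag(p,q)}=1+\frac{\alpha}{2}.
\]
The same limits hold for \bidiagG and \rbidiagG. In particular, \rbidiagG is
asymptotically optimal among \rbidiag algorithms for these shapes.
\end{theorem}

\subsection{Comments}

\paragraph{The other theorems of~\cite{FLRD}.}
Theorems~1 and~3 of that paper are the two equalities of our
Theorem~\ref{th.bidiag}. Its Theorem~2 evaluates~\eqref{eq.exact} when $p$ and
$q$ are powers of two. In that case $\sum_{j\le q}\clog{j}=q\log_2q-q+1$, and
if $p>q$ then $\clog{(p-i)}=\log_2p$ for all $0\le i<q$. Substitution gives
\[
\bidiag(p,q)=\begin{cases}
12q\log_2q+8q-6\log_2q-4&\text{if }p=q,\\
6q\log_2(pq)+14q-4\log_2p-6\log_2q-10&\text{if }p>q.
\end{cases}
\]

\paragraph{The constant in the QR bound.}
The constant $48$ in~\eqref{eq.qr} is not sharp, and we do not reprove the
estimate $22q+o(q)$ for \QRG. Nothing is lost in Theorem~\ref{th.main}, because
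the first phase enters only its error term.

\section{Conclusion}\label{sec.conclusion}

With unbounded resources and free communication, the comparison of \bidiag and
\rbidiag rests on two elementary facts. In an alternating sequence, each step
delays the whole panel of the next one, so the depths of the trees add up. In a
\Greedy QR factorization, the numbers of remaining tiles are averaged at each
round, so $O(q+\log p)$ rounds suffice. For $p=\beta q^{1+\alpha}\ge q$, these
facts give the limiting ratio $1+\alpha/2$ for every fixed $\alpha\ge0$.

\end{document}
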